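# Linear convergence of a primal-dual algorithm for distributed interval optimization beyond quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributed interval optimization over a fixed connected undirected network of $n$ agents with Laplacian condition number $\chi$. The endpoint functions are convex, have Lipschitz gradients, and are scalarized with a common weight. Known linear rates of distributed primal-dual gradient algorithms rest on conditions that imply quadratic growth. We introduce a strictly weaker criterion, which bounds by a constant $\kappa$ the ratio of curvature to growth on each sublevel set. It also holds at minimizers that are flat to the same, arbitrarily high, finite order in all directions. Under this criterion, and given $\kappa$, a primal-dual algorithm with a self-adjusting penalty finds an $\varepsilon$-Pareto solution with $O(\sqrt\kappa\log\frac1\varepsilon)$ gradient evaluations per agent and $O((\sqrt\kappa+\log n)\sqrt\chi\log\frac1\varepsilon)$ communication rounds. The algorithm does not use the order of growth, and the rate has no explicit dependence on the dimension. For linear-span algorithms in unrestricted dimension, the factor $\sqrt\kappa$ is optimal for every order, and $\kappa$ cannot be replaced by a bound that diverges near the solution.

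**Keywords:** distributed interval optimization; Pareto solution; linear convergence; degenerate minimizer; primal-dual algorithm

## 1. Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging messages with their neighbors. Costs that are known only within bounds are modeled by interval functions, and one then seeks Pareto solutions [1]. Such distributed interval optimization problems (DIOPs) were treated by a zeroth-order method in [2]. Wang, Wang, Song and Hu [3] proposed a primal-dual algorithm with a constant step. Their main theorem states that it converges linearly under a restricted quadratic gradient growth criterion.

For scalar costs, linear rates without strong convexity are known under metric subregularity [4], the restricted secant inequality [5], the Polyak–Łojasiewicz inequality [6], and the Kurdyka–Łojasiewicz inequality with exponent $1/2$ [7]. For smooth convex problems, each of these conditions implies quadratic growth, at least locally (see [8]). For larger exponents, [7] gives polynomial rates only. The accelerated linear rates of [9–11] and the adaptive linear rate of [12] assume some form of strong convexity.

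More is known for centralized problems. Gradient steps rescaled by the curvature converge linearly when the curvature vanishes at the minimizer at a rate matching the growth [13, 14]. Under fourth-order growth, adaptive steps give local complexity $O(\log^2\frac1\varepsilon)$ [15, 16]. Cutting-plane methods converge linearly without growth conditions, but at rates that deteriorate with the dimension [17].

Long steps are harder to take in a network. The local gradients need not vanish at the solution, so the multipliers must cancel them ever more precisely. Meanwhile, the consensus penalty must weaken, because its curvature limits the step.

We address this difficulty for the problem

$$(DIOP)\qquad \min_{x\in\mathcal R^p}\ G(x)=\frac1n\sum_{i=1}^nG_i(x),\qquad G_i=[L_i,R_i],$$

with smooth convex endpoints, a common scalarization weight, and a fixed connected undirected graph. There are three contributions.

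(a) We give a criterion that compares growth with curvature on the same sublevel set. It is a primal-dual counterpart of the centralized conditions in [13, 14]. It covers the hypotheses of [3, Theorem 2], and also minimizers that are flat to the same finite order in all directions.

(b) Under the criterion, we prove global linear convergence at an accelerated rate (Theorem 1). The algorithm must differ from that of [3], which can be sublinear on these problems (Example 2). To our knowledge, this is the first linear rate for a distributed primal-dual gradient algorithm on smooth problems without quadratic growth.

(c) For linear-span algorithms in unrestricted dimension, we show that the dependence on the constant of the criterion is optimal, and that this constant cannot be allowed to diverge (Theorem 2).

The algorithm combines the proximal method of multipliers [18], an accelerated inner solver as in [19], and Chebyshev gossip [9]. Restarts and searches over an unknown constant [20], adaptive primal-dual weights [21], and agreement on step sizes by min-consensus [22] are also earlier ideas. The new ingredients are a primal-dual error bound at each level and a rule that lowers the penalty without ever letting it fall below the current curvature.

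Section 2 collects the tools, and Section 3 describes the model and the algorithm. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. Proofs not given in the text are in the Appendix.

**Notations.** For stacked vectors $s=(s_1,\dots,s_n)$ we use the inner product $\langle s,u\rangle=\frac1n\sum_is_i^\top u_i$ and its norm. We write $\bar s=\frac1n\sum_is_i$ and $\Pi s=s-\mathbf 1\otimes\bar s$. Matrices of size $n\times n$ act on stacked vectors blockwise.

## 2. Preliminaries

### 2.1. Graph theory

**Assumption 1.** *The weighted undirected graph is connected, and $n\ge2$.*

Let $\mathcal P$ be its Laplacian, with largest eigenvalue $\sigma$ and smallest positive eigenvalue $\sigma_2$. As in [9, 10], the agents know these numbers. Put $\chi=\sigma/\sigma_2$ and $r=\lceil\log_2(3n)\rceil$.

**Lemma 1.** *There is a polynomial $W$ in $\mathcal P$, of degree at most $\lceil\sqrt\chi\rceil$, with the following properties.*

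*(a) $W\mathbf 1=0$, and the other eigenvalues lie in $[\frac12,1]$. In particular, $\frac12\|\Pi s\|\le\|Ws\|\le\|\Pi s\|$.*

*(b) Every block of $(I-W)^rs$ is within $\|\Pi s\|/(3\sqrt n)$ of $\bar s$.*

*(c) If agent $i$ holds a number $c_i\ge0$, then in $2r\lceil\sqrt\chi\rceil$ rounds all agents can obtain the same number $M\ge0$ with $\bar c\le M^2\le2\bar c$.*

### 2.2. Convex analysis

Nesterov's method for a function $\Psi$, started at $u^{-1}=u^0$, is

$$v^k=u^k+\frac{k-1}{k+2}(u^k-u^{k-1}),\qquad u^{k+1}=v^k-\frac1\Lambda\nabla\Psi(v^k).\tag{2.1}$$

We need its classical bound when smoothness is available only on a sublevel set.

**Lemma 2.** *Let $\Psi$ be convex and $C^1$, with minimum $\Psi(\hat u)=0$. Let $\nabla\Psi$ be $\Lambda$-Lipschitz on $\{\Psi\le c\}$.*

*(a) $\sqrt{\Psi(v)}\le\sqrt{\Psi(u)}+\sqrt{\Lambda/2}\,\|v-u\|$ whenever the right side is less than $\sqrt c$.*

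*(b) If $2\Psi(u^0)<c$, then (2.1) satisfies $\Psi(u^T)\le2\Lambda\|u^0-\hat u\|^2/T^2$ for $T\ge1$.*

### 2.3. Interval optimization problems

**Definition 1.** *A point $x$ is an $\varepsilon$-Pareto solution for $G=[L,R]$ if no $x'$ satisfies $L(x')\le L(x)-\varepsilon$ and $R(x')\le R(x)-\varepsilon$ with at least one strict inequality. For $\varepsilon=0$, it is a Pareto solution.*

Let $z\in(0,1)$. Any point that minimizes $zL+(1-z)R$ within $\varepsilon$ is an $\varepsilon$-Pareto solution, since such an $x'$ would lower this function by more than $\varepsilon$.

## 3. Optimization model and algorithm

### 3.1. Optimization model

Fix a common weight $z\in(0,1)$ and define

$$f_i=zL_i+(1-z)R_i,\qquad f=\frac1n\sum_if_i,\qquad F(s)=\frac1n\sum_if_i(s_i).$$

In our inner product, $\nabla F(s)$ has blocks $\nabla f_i(s_i)$.

In [3], the weight is the mean of the agents' initial weights and is approached during the iteration. Here the agents agree on it beforehand. They can obtain the same mean exactly in at most $n-1$ scalar rounds by finite-time averaging [23], that is, by applying $\prod_\lambda(I-\mathcal P/\lambda)$ over the distinct positive eigenvalues. If any common weight will do, max-consensus suffices.

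**Assumption 2.** *The functions $L_i\le R_i$ are convex with $\beta$-Lipschitz gradients, and the set $X^*$ of minimizers of $f$ is nonempty.*

Write $f^*=\min f$, $d(x)=\operatorname{dist}(x,X^*)$ and $S^*=\{\mathbf 1\otimes x:x\in X^*\}$. For $s^*\in S^*$, the vector $\nabla F(s^*)$ has mean zero, so it equals $-Wt^*$ for a unique $t^*\in\operatorname{range}W$. Define

$$D(s)=F(s)+\langle t^*,Ws\rangle-f^*.\tag{3.1}$$

The function $D$ is convex and nonnegative, and $D(\mathbf 1\otimes x)=f(x)-f^*$. Hence $D$ and $\nabla D$ vanish on all of $S^*$, and $t^*$ does not depend on $s^*$.

### 3.2. Algorithm

Fix an integer $K\ge1$. The state consists of a pair $w=(s,t)$, a penalty $\gamma$ and a threshold $\eta$. Put

$$\|w\|_\gamma^2=(\gamma/K)^2\|s\|^2+\|t\|^2 .$$

Start with an arbitrary $s=s^{\rm in}$ and with $t=0$, $\gamma=300\beta$, $\eta=\infty$. Stage $j=0,1,\dots$ has three steps.

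1. Starting at $s$, apply $35K$ iterations of (2.1), with $\Lambda=3\gamma$, to
$$\Psi(u)=F(u)-f^*+\langle t,Wu\rangle+\frac\gamma2\|Wu\|^2+\frac{\gamma}{2K^2}\|u-s\|^2.\tag{3.2}$$
Call the result $s^+$, and put $t^+=t+\gamma Ws^+$ and $w^+=(s^+,t^+)$.
2. Using Lemma 1(c), agree on $M$ with $\|w^+-w\|_\gamma\le M\le\sqrt2\,\|w^+-w\|_\gamma$.
3. If $M\le\eta/2$, *accept*: replace $(w,\eta)$ by $(w^+,M)$. Otherwise *reject*: keep $(w,\eta)$ and halve $\gamma$.

Let $(s^j,t^j)$ be the pair after stage $j$. The agents output the blocks of $y^j=(I-W)^rs^j$.

The constant $f^*$ in (3.2) does not enter the computation. A stage costs $35K$ gradient evaluations per agent and at most $(70K+3r+1)\lceil\sqrt\chi\rceil$ rounds. Each agent stores and sends $O(p)$ numbers at a time. Also, $t\in\operatorname{range}W$ throughout.

For the analysis, define the exact outcome of a stage by

$$\hat s=\arg\min\Psi,\qquad\hat t=t+\gamma W\hat s,\qquad\hat w=(\hat s,\hat t),\qquad m=\|w-\hat w\|_\gamma.$$

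Call the stage *regular* if $\nabla F$ is $\gamma$-Lipschitz on $\{\Psi\le c\}$ for some $c>2\Psi(s)-\min\Psi$.

**Lemma 3.** *For every stage and every $w^*\in S^*\times\{t^*\}$,*

$$\|\nabla F(\hat s)+W\hat t\|\le\frac mK,\qquad\|W\hat s\|\le\frac m\gamma,\qquad m\le\|w-w^*\|_\gamma.\tag{3.3}$$

*If the stage is regular, then also*

$$\|w^+-\hat w\|_\gamma\le0.1m,\qquad0.9m\le M\le1.56m,\tag{3.4}$$

$$D(s^+)\le D(\hat s)+\frac{0.105m^2+0.1m\|\hat t-t^*\|}{\gamma}.\tag{3.5}$$

## 4. Main results

Call $\ell:(0,\infty)\to(0,\beta]$ a *curvature profile* if $\ell(e)$ and $e/\ell(e)$ are nondecreasing and, for each $e>0$, the gradient $\nabla F$ is $\ell(e)$-Lipschitz on the convex set

$$\Omega(e)=\{s:\ D(s)\le e,\ \ \ell(e)\|\Pi s\|^2\le e\}.$$

The constant $\beta$ is always a profile. Put

$$a(e)=\sqrt{e/\ell(e)},\qquad g(e)=\sqrt{e\,\ell(e)},$$

so that $ag=e$ and $g=\ell a$. The monotonicity conditions make $\ell$ continuous, so $g$ is an increasing bijection of $(0,\infty)$.

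**Criterion.** There are a curvature profile $\ell$ and constants $\kappa\ge1$ and $E>0$ such that, for $0<e\le E$,

$$f(x)-f^*\le e\quad\Longrightarrow\quad\ell(e)\,d(x)^2\le\kappa e.\tag{4.1}$$

For constant $\ell$, this is quadratic growth. If $\ell(e)\to0$ as $e\to0$, slower growth is allowed.

Applying (4.1) on the segment from $x$ to its projection onto $X^*$, and using convexity, gives

$$d(x)\le\sqrt\kappa\,a(e)\max\Big\{1,\frac{f(x)-f^*}{e}\Big\}\qquad(x\in\mathcal R^p,\ 0<e\le E).\tag{4.2}$$

So if the criterion holds for one $E$, it holds for every larger $E$ with a possibly larger $\kappa$. We may therefore take $E$ such that

$$30\,g(E)\ge\beta\operatorname{dist}(s^{\rm in},S^*)+2\|t^*\|.\tag{4.3}$$

**Proposition 1.** *Under Assumptions 1 and 2, the criterion holds in each of the following cases.*

*(a) For some $\mu>0$, $f-f^*\ge\frac\mu2d^2$ on $\{f-f^*\le E\}$. One can take $\ell\equiv\beta$ and $\kappa=\max\{1,2\beta/\mu\}$.*

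*(b) The $f_i$ are $C^2$, and there are $q>2$ and $\alpha_1,\alpha_2,\delta_0>0$ such that*

$$f(x)-f^*\ge\alpha_1d(x)^q\quad\text{and}\quad\|\nabla^2f(x)\|\le\alpha_2d(x)^{q-2}\qquad\text{when }d(x)\le\delta_0.$$

*One can take $\ell(e)=\min\{\beta,Ce^{1-2/q}\}$, where $C$ and $\kappa$ may depend on $n$.*

**Remark 1.** Let $\mathcal I(s,t)=(\nabla F(s)+\mathcal Ps+\mathcal Pt,\,-\mathcal Ps)$, and let $w^*$ be the projection of $w$ onto the zero set of $\mathcal I$. The criterion of [3] requires

$$\langle\mathcal I(w)-\mathcal I(w^*),w-w^*\rangle\ge\kappa_L\|w-w^*\|^2\quad\text{for all }w.$$

Read literally, this never holds, because the left side vanishes when $s\in S^*$, whatever $t$ is. The proof in [3] relies on its consequence $\|\mathcal I(w)\|\ge\kappa_L\|w-w^*\|$, which is a global form of the condition in [4].

In that inequality, take $s=\mathbf 1\otimes x$ and $\mathcal Pt=-\Pi\nabla F(s)$. This gives $\|\nabla f(x)\|\ge\kappa_Ld(x)$, and hence $f-f^*\ge\kappa_L^2d^2/(2\beta)$. So the repaired criterion falls under Proposition 1(a), as does the strong convexity in [3, Assumption 2].

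The following error bound takes the place of metric subregularity.

**Lemma 4.** *Assume (4.1), fix $e\in(0,E]$, and write $a=a(e)$ and $g=g(e)$. Suppose that $t\in\operatorname{range}W$, $\|Ws\|\le a/4$ and $\|\nabla F(s)+Wt\|\le g/(4\sqrt\kappa)$. Then*

$$D(s)\le e,\qquad\operatorname{dist}(s,S^*)\le3\sqrt\kappa\,a,\qquad\|t-t^*\|\le5g.$$

**Theorem 1.** *Let Assumptions 1 and 2, (4.1) and (4.3) hold, and let $K\ge600\sqrt\kappa$. Then for every $j\ge0$,*

$$\max_if(y_i^j)-f^*\le6\beta a(E)^2\,2^{-j/2},\qquad\|t^j-t^*\|\le9\beta a(E)\,2^{-j/2}.\tag{4.4}$$

*In particular, with $K=\lceil600\sqrt\kappa\rceil$ and $J=\log(2+\beta a(E)^2/\varepsilon)$, every agent obtains an $\varepsilon$-Pareto solution after*

$$O(\sqrt\kappa\,J)\ \text{gradient evaluations}\quad\text{and}\quad O\big((\sqrt\kappa+\log n)\sqrt\chi\,J\big)\ \text{rounds},$$

*where the implied constants are absolute.*

*Suppose moreover that $\ell(e)\ge ce^{1-2/q}$ on $(0,E]$ for some $c>0$ and $q\ge2$, as in both cases of Proposition 1. Then $s^j$ converges to $\mathbf 1\otimes x^\infty$, for a Pareto solution $x^\infty\in X^*$, with error $O(2^{-j/(2q)})$.*

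*Proof.* If a regular stage has $M=0$, then (3.3) and (3.4) show that its pair lies in $S^*\times\{t^*\}$. Later stages leave this pair unchanged, and the assertions are trivial from then on. We may thus assume $\eta>0$.

After each stage, define the current level $e$ by $30g(e)=\eta$, and write $\ell,a,g$ for the values at $e$. We prove the following statement by induction.

> (H) We have $e\le E$ and $\gamma\ge300\ell$. The current pair was produced by a regular stage with $M=\eta$ and with some penalty $\tilde\gamma\ge\gamma$.

Stage 0 is regular because $\gamma\ge\beta$, and it is accepted. Since $\gamma/K\le\beta/2$, relations (3.3), (3.4) and (4.3) give $\eta\le30g(E)$. Since $\ell\le\beta$, (H) holds after stage 0.

Now assume (H), and note that $g^2/\gamma\le e/300$.

*Step 1: bounds on the current pair.* Let $\hat w$ and $m$ belong to the stage that produced $w=(s,t)$. By (3.4),

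$$m\le34g,\qquad\|w-\hat w\|_{\tilde\gamma}\le3.4g.\tag{4.5}$$

By (3.3), $\|W\hat s\|\le34a/300\le a/4$ and $\|\nabla F(\hat s)+W\hat t\|\le34g/K\le g/(4\sqrt\kappa)$. Lemma 4 therefore gives

$$D(\hat s)\le e,\qquad\operatorname{dist}(\hat s,S^*)\le3\sqrt\kappa\,a,\qquad\|\hat t-t^*\|\le5g.\tag{4.6}$$

From (3.5), $D(s)\le e+139g^2/\tilde\gamma$. The vector $\tilde\gamma Ws$ was the dual increment of that stage, so its norm is at most $\eta$. Consequently,

$$D(s)\le1.5e,\qquad\|Ws\|\le30g/\gamma,\qquad\|\Pi s\|\le a/5,\qquad\|t-t^*\|\le9g.\tag{4.7}$$

*Step 2: the next stage is regular.* Its function is

$$\Psi(u)=D(u)+\langle t-t^*,Wu\rangle+\frac\gamma2\|Wu\|^2+\frac\gamma{2K^2}\|u-s\|^2 .$$

By (4.7), $\Psi(s)\le1.5e+(270+450)g^2/\gamma\le3.9e$. By Young's inequality,

$$\Psi(u)\ge D(u)+\frac\gamma4\|Wu\|^2-\frac{81g^2}\gamma\ge D(u)+\frac\gamma4\|Wu\|^2-0.27e.$$

Hence $2\Psi(s)-\min\Psi\le8.07e<8.5e$. On $\{\Psi\le8.5e\}$ we have $D(u)\le9e$ and $\|\Pi u\|^2\le144e/\gamma$. Since $\ell(9e)\le9\ell\le0.03\gamma$, this set lies in $\Omega(9e)$, and $\nabla F$ is $\gamma$-Lipschitz on it.

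*Step 3: a rejection implies $\gamma>600\ell$.* Suppose that $\gamma\le600\ell$. Then $(\gamma/K)\,3\sqrt\kappa\,a\le3g$. Since $\|\cdot\|_\gamma\le\|\cdot\|_{\tilde\gamma}$, relations (4.5) and (4.6) give a point $w^*\in S^*\times\{t^*\}$ with

$$\|w-w^*\|_\gamma\le\big(3.4+\sqrt{3^2+5^2}\big)g<9.3g.$$

By Step 2 and Lemma 3, the next stage has $M\le1.56\cdot9.3g<15g=\eta/2$, so it is accepted.

Thus halving $\gamma$ after a rejection preserves (H). An acceptance leaves $\gamma$ unchanged and does not increase $e$ or $\ell(e)$, so by Step 2 it also preserves (H). This completes the induction.

*Step 4: the rate.* Suppose that stages $1,\dots,j$ contain $j_1$ acceptances and $j_2$ rejections. The acceptance rule gives

$$g\le2^{-j_1}g(E)\le2^{-j_1}\beta a(E).$$

By (H), $\ell\le\gamma/300=2^{-j_2}\beta$, so also $g=\ell a\le2^{-j_2}\beta a(E)$. Since $j_1+j_2=j$,

$$g\le\beta a(E)2^{-j/2},\qquad e=ga\le\beta a(E)^22^{-j/2}.\tag{4.8}$$

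Together with (4.7), this proves the dual estimate in (4.4).

*Step 5: the outputs.* Let $A(u)=D(u)+\ell(9e)\|\Pi u\|^2$. The set $\{A\le9e\}$ lies in $\Omega(9e)$, so $\nabla A$ is $27\ell$-Lipschitz on it. By (4.7) and Lemma 1(b), $A(s)\le1.86e$ and $\|\mathbf 1\otimes y_i^j-s\|\le4a/15$. Lemma 2(a) gives

$$\sqrt{f(y_i^j)-f^*}=\sqrt{A(\mathbf 1\otimes y_i^j)}\le\Big(\sqrt{1.86}+\tfrac4{15}\sqrt{13.5}\Big)\sqrt e<\sqrt{6e}.$$

With (4.8), this proves (4.4). The complexity bounds follow from the cost of a stage.

Finally, an accepted stage moves $s$ by at most $K\eta/\gamma\le Ka/10$, evaluated at the new level. Under the additional hypothesis, $a\le c^{-1/2}e^{1/q}=O(2^{-j/(2q)})$. Hence $s^j$ converges at this rate, and its limit lies in $S^*$ by (4.7) and (4.4). ∎

The algorithm never uses $\ell$, $q$ or $f^*$. Knowledge of $\kappa$ can be removed as well.

**Corollary 1.** *Under Assumptions 1 and 2, (4.1) and (4.3), a procedure that uses only $\beta$ and the network data gives every agent an $\varepsilon$-Pareto solution. It needs $O(\sqrt\kappa\log\frac1\varepsilon)+C$ gradient evaluations and*

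$$O\Big(\big(\sqrt\kappa+\log(2\kappa)\log n\big)\sqrt\chi\log\tfrac1\varepsilon\Big)+C$$

*rounds, where $C$ depends on the problem and the initial point but not on $\varepsilon$.*

For lower bounds we use *linear-span algorithms*, as in [9, 17]. Each agent's memory starts with the zero vector. An agent may add its own gradients at points in the span of its memory. Neighbors exchange memories in a communication round, and outputs lie in the span. The coefficients are unrestricted. Our algorithm with $s^{\rm in}=0$ is of this type.

**Theorem 2.** *Fix $q\ge2$, $\kappa\ge48q^2$ and $e_0\in(0,1]$, and let $\ell(e)=6q^2\min\{1,e\}^{1-2/q}$. There is a constant $C$ such that, for every $\varepsilon\in(0,1)$, some two-agent DIOP, of dimension depending on $\varepsilon$, has the following properties.*

*(a) Assumption 2 holds with $\beta=6q^2$, the minimizer has norm at most $1$, and $\ell$ is a curvature profile. Condition (4.1) holds for all $e>0$. For $e\ge e_0$, it also holds with $54q^2$ in place of $\kappa$.*

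*(b) To output an $\varepsilon$-Pareto solution, every linear-span algorithm needs at least*

$$\frac{\sqrt\kappa}{7q^2}\ln\frac1\varepsilon-C$$

*gradient evaluations in total, and at least this many rounds.*

Thus $\sqrt\kappa\log\frac1\varepsilon$ is optimal for each order $q$.

The boundedness of $\kappa$ is also essential. Replace $\kappa$ in (4.1) by any function $\bar\kappa(e)\ge54q^2$ that tends to infinity as $e\to0$, however slowly. For every $\kappa$, the enlarged class contains the instances of Theorem 2 with $e_0$ small enough. So no linear-span algorithm has complexity $O(\log\frac1\varepsilon)$ uniformly on that class.

As for the network, Scaman et al. [9] give, for each $\chi$, a graph and strongly convex costs with condition number $\kappa$ that require $\Omega(\sqrt{\kappa\chi}\log\frac1\varepsilon)$ rounds in this model. Over the whole class (4.1), the round count of Theorem 1 is therefore optimal whenever $\sqrt\kappa\ge\log n$.

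## 5. Examples

The examples are analytical, and no numerical experiment is reported.

**Example 1.** Let Assumptions 1 and 2 hold with $C^\infty$ endpoints. Suppose that, at a minimizer, the first nonzero Taylor form of $f-f^*$ is positive definite, of any degree. Then Proposition 1 applies. In particular, for $p=1$ and real analytic endpoints the criterion always holds, the case of constant $f$ being trivial.

**Example 2.** Consider the interval regression problem

$$G_i(x)=[\upsilon_{1i},\upsilon_{2i}]\,\varphi(c_i^\top x-b_i),\qquad\varphi(\tau)=\sqrt{1+\tau^4},\qquad0<\upsilon_{1i}\le\upsilon_{2i},$$

where the system $c_i^\top x=b_i$, $i=1,\dots,n$, is consistent and of any positive rank. We have

$$\varphi''(\tau)=\frac{6\tau^2+2\tau^6}{(1+\tau^4)^{3/2}},$$

which is nonnegative and bounded. Also, $\sum_i(c_i^\top x-b_i)^4$ is comparable to $d(x)^4$. So quadratic growth fails, while Proposition 1(b) holds with $q=4$. By Theorem 1, our iterates converge linearly.

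The algorithm of [3] need not do so. Take $p=1$, $c_i=1$, $b_i=0$, identical intervals and weights, zero multipliers, and a small common starting value $x^0>0$. That algorithm then reduces to $x^{k+1}=x^k-h'\varphi'(x^k)$ for a constant $h'>0$. Since $(x^{k+1})^{-2}-(x^k)^{-2}\to4h'$, the error $x^k$ is of exact order $k^{-1/2}$.

## 6. Conclusions

Quadratic growth is not needed for linear convergence in smooth convex distributed interval optimization. It suffices that growth and curvature vanish together, and a one-sided penalty rule follows their common scale without knowing it.

The criterion does not cover minimizers with different orders in different directions, such as that of $x_1^2+x_2^4$. The algorithm uses one scalar max-consensus per stage, and its numerical constants have not been optimized. Mixed orders and time-varying graphs are left open.

## Use of AI tools declaration

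This article was written by an AI system.

## Appendix

### Proof of Lemma 1

If $\chi=1$, take $W=\mathcal P/\sigma$. Otherwise, following [9], let $T_k$ be the Chebyshev polynomial of degree $k=\lceil\sqrt\chi\rceil$, and set

$$W=\frac34\Big[I-T_k\Big(\frac{(\sigma+\sigma_2)I-2\mathcal P}{\sigma-\sigma_2}\Big)\Big/T_k\Big(\frac{\chi+1}{\chi-1}\Big)\Big].$$

The denominator is at least $\frac12\big(\frac{\sqrt\chi+1}{\sqrt\chi-1}\big)^k\ge\frac12\exp(2)>3$, and $|T_k|\le1$ on $[-1,1]$. This proves (a).

Part (b) follows because $2^{-r}\le1/(3n)$ and every block satisfies $\|u_i\|\le\sqrt n\|u\|$.

For (c), nonnegativity gives $\|\Pi c\|\le\sqrt n\,\bar c$, so the entries of $(I-W)^rc$ lie in $[\frac23\bar c,\frac43\bar c]$. Applied to coordinate vectors, this shows that $(I-W)^r$ has positive entries. The diameter of the graph is therefore at most $r\lceil\sqrt\chi\rceil$, and max-consensus ends within that many rounds. Take $M^2$ to be $\frac32$ times the largest entry of $(I-W)^rc$. ∎

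### Proof of Lemma 2

Let $\Psi(v)<c$ and $v^+=v-\nabla\Psi(v)/\Lambda$. As long as the segment from $v$ to $v^+$ stays in $\{\Psi\le c\}$, the descent inequality gives $\Psi\le\Psi(v)<c$ on it. So the segment never leaves this set, and $\Psi(v^+)\le\Psi(v)-\|\nabla\Psi(v)\|^2/(2\Lambda)$. It follows that $\|\nabla\Psi(v)\|^2\le2\Lambda\Psi(v)$. By convexity, for all $u$,

$$\Psi(v^+)+\tfrac\Lambda2\|v^+-u\|^2\le\Psi(u)+\tfrac\Lambda2\|v-u\|^2.\tag{A1}$$

(a) Follow the segment from $u$ to $v$ while it stays in $\{\Psi\le c\}$. At distance $\delta$ from $u$, the value is at most

$$\Psi(u)+\sqrt{2\Lambda\Psi(u)}\,\delta+\tfrac\Lambda2\delta^2=\big(\sqrt{\Psi(u)}+\sqrt{\Lambda/2}\,\delta\big)^2<c.$$

So the whole segment stays in the set, and the bound holds at $v$.

(b) We use the familiar energy $H_k=\Psi(u^k)+\frac\Lambda2\|u^k-u^{k-1}\|^2$ (see [24]). If $H_k\le\Psi(u^0)$, then (a) gives $\Psi(v^k)\le2H_k<c$, and (A1) with $u=u^k$ gives $H_{k+1}\le H_k$. By induction, (A1) holds at every $v^k$.

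The rest is the standard argument. Put $\theta_k=2/(k+2)$ and $\omega^k=u^{k-1}+\frac{k+1}2(u^k-u^{k-1})$. Apply (A1) with $u=(1-\theta_k)u^k+\theta_k\hat u$ and divide by $\theta_k^2$ to obtain

$$\tfrac{(k+2)^2}4\Psi(u^{k+1})+\tfrac\Lambda2\|\omega^{k+1}-\hat u\|^2\le\tfrac{k(k+2)}4\Psi(u^k)+\tfrac\Lambda2\|\omega^k-\hat u\|^2.$$

Since $k(k+2)\le(k+1)^2$, summing over $k=0,\dots,T-1$ proves the claim. ∎

### Proof of Lemma 3

The optimality of $\hat s$ and the definition of $\hat t$ give

$$\zeta:=\nabla F(\hat s)+W\hat t=\frac\gamma{K^2}(s-\hat s),\qquad W\hat s=\frac{\hat t-t}\gamma.$$

These imply the first two bounds in (3.3). Since $\nabla D(\hat s)=\zeta-W(\hat t-t^*)$,

$$0\le\gamma\langle\nabla D(\hat s),\hat s-s^*\rangle=\frac{\gamma^2}{K^2}\langle s-\hat s,\hat s-s^*\rangle+\langle t-\hat t,\hat t-t^*\rangle .$$

Expanding $\|w-w^*\|_\gamma^2$ now gives the third bound.

Let $B=F(s^+)-F(\hat s)-\langle\nabla F(\hat s),s^+-\hat s\rangle\ge0$. In a regular stage, Lemma 2(b) applies to $\Psi-\min\Psi$ with $\Lambda=3\gamma$. Using $t^+-\hat t=\gamma W(s^+-\hat s)$, we get

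$$2\gamma B+\|w^+-\hat w\|_\gamma^2=2\gamma\big(\Psi(s^+)-\Psi(\hat s)\big)\le\frac{12\gamma^2\|s-\hat s\|^2}{(35K)^2}\le\frac{m^2}{100}.$$

This proves (3.4), since $1.1\sqrt2<1.56$. Finally,

$$D(s^+)-D(\hat s)=\langle\zeta,s^+-\hat s\rangle-\gamma^{-1}\langle\hat t-t^*,t^+-\hat t\rangle+B.$$

The three terms are at most $0.1m^2/\gamma$, $0.1m\|\hat t-t^*\|/\gamma$ and $0.005m^2/\gamma$, respectively. This is (3.5). ∎

### Proof of Lemma 4

Let $x^*$ be the projection of $\bar s$ onto $X^*$, and put

$$s^*=\mathbf 1\otimes x^*,\qquad\delta=d(\bar s),\qquad b=\sqrt\kappa\,a,\qquad\xi=\Pi s.$$

Then $\|\xi\|\le a/2$. We first note that

$$D(s^*+u)\le\tfrac12\ell(e)\|u\|^2\qquad\text{for }\|u\|\le a.\tag{A2}$$

Indeed, the segment from $s^*$ to $s^*+u$ satisfies the second constraint defining $\Omega(e)$. While it stays in $\Omega(e)$, smoothness gives the asserted bound, which is at most $e/2$. So it never leaves $\Omega(e)$.

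Let $\zeta=\nabla F(s)+Wt$ and $v=\nabla D(s)=\zeta-W(t-t^*)$. By hypothesis, $\|\zeta\|\le e/(4b)$. The vector $s-s^*-\xi$ lies in $\ker W$ and has norm $\delta$, so

$$\langle v,s-s^*-\xi\rangle\le\frac{e\delta}{4b}.\tag{A3}$$

By convexity, (A2) and (A3),

$$D(s)\le D(s^*+\xi)+\frac{e\delta}{4b}\le\frac e8+\frac{e\delta}{4b}.$$

The midpoint $x'=(\bar s+x^*)/2$ satisfies $d(x')=\delta/2$ and $\mathbf 1\otimes x'=\frac12s+\frac12(s^*-\xi)$. Therefore

$$f(x')-f^*\le\tfrac12D(s)+\tfrac12D(s^*-\xi).\tag{A4}$$

The right side is at most $e/8+e\delta/(8b)$. By (4.2), $\delta/2\le\max\{b,(b+\delta)/8\}$, so $\delta\le2b$. It follows that $D(s)\le e$ and $\|s-s^*\|\le2b+a/2\le3b$.

If $v\ne0$, then (A2), convexity, $D(s)\ge0$ and (A3) give

$$\frac e2\ge D\Big(s^*+\frac{av}{\|v\|}\Big)\ge a\|v\|-\langle v,s-s^*\rangle\ge\frac a2\|v\|-\frac e2.$$

Hence $\|v\|\le2g$, and $\|t-t^*\|\le2\|\zeta-v\|\le5g$. ∎

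### Proof of Proposition 1

Part (a) is immediate.

For (b), convexity gives $f-f^*\ge\alpha_1\delta_0^q$ wherever $d\ge\delta_0$. So for small $e$, the inequality $f(x)-f^*\le e$ implies $d(x)\le(e/\alpha_1)^{1/q}$. This proves (4.1) for small $E$.

It remains to show that $\ell$ is a profile for large $C\ge n$. Only levels with $Ce^{1-2/q}<\beta$ need attention, and these are uniformly small when $C$ is large.

Let $s\in\Omega(e)$, and define $\xi$, $s^*$ and $x'$ as in the preceding proof. Then $\|\xi_i\|\le\sqrt{n/C}\,e^{1/q}$. Convexity of the local functions gives $0\preceq\nabla^2f_i\preceq n\nabla^2f$. Hence, for large $C$,

$$D(s^*-\xi)\le n\alpha_2\max_i\|\xi_i\|^q\le e.$$

Inequality (A4), which uses only convexity, gives $f(x')-f^*\le e$. So $d(s_i)\le C_1e^{1/q}$, where $C_1=2\alpha_1^{-1/q}+1$. Thus, once $C\ge n\alpha_2C_1^{q-2}$,

$$\|\nabla^2f_i(s_i)\|\le n\alpha_2C_1^{q-2}e^{1-2/q}\le\ell(e).$$

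Since $\Omega(e)$ is convex, the Lipschitz bound follows. ∎

### Proof of Corollary 1

For each $N=1,2,4,\dots$, try $K=1,2,4,\dots,N$ in turn. A trial runs stages $0,\dots,5N$ from $s^{\rm in}$ and computes

$$y=(I-W)^{2N}s^{5N},\qquad v=(I-W)^{2N}\nabla F(y).$$

It passes if $\max_i(\|v_i\|+\|(Wy)_i\|)\le2^{-N}$, which is checked by max-consensus. At the first pass, the agents output $y$ and move to the next $N$. They also move on if no trial passes. In the next two paragraphs, implied constants may depend on the problem.

If a trial passes, then both $\Pi y$ and the mean of $\nabla F(y)$ are $O(2^{-N})$. So $\nabla f(y_i)=O(2^{-N})$. By convexity, $f(y_i)-f^*\le\|\nabla f(y_i)\|\,d(y_i)$. Together with (4.2) at $e=E$, this gives $f(y_i)-f^*=O(2^{-N})$ for large $N$.

Let $K^*$ be the least power of two that is at least $600\sqrt\kappa$, and consider the trial with $K=K^*$. Relations (4.4) and (4.7) give $f(\bar y)-f^*=O(2^{-5N/2})$ and $\Pi y=O(4^{-N})$. Since $\|\nabla D\|^2\le2\beta D$, we get $\nabla F(y)=-Wt^*+O(2^{-5N/4})$. Hence $v=O(2^{-5N/4})$, and this trial passes for all large $N$.

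For large $N$, therefore, only values $K\le K^*$ are tried. They cost $O(NK^*)$ gradient evaluations and $O(N(K^*+r\log K^*)\sqrt\chi)$ rounds, with absolute constants. Summing over powers of two until $N\ge\log_2\frac1\varepsilon+C'$, for a suitable constant $C'$, proves the claim. ∎

### Proof of Theorem 2

We adapt the chain construction of [17], split between agents as in [9]. Put

$$\theta=1-\sqrt{12}\,q/\sqrt\kappa\in[\tfrac12,1),\qquad\rho=e_0^{1/q}.$$

Write $x_{(1)},\dots,x_{(p)}$ for the coordinates of $x$, and set $x_{(0)}=(1-\theta)\rho$. For $i=1,2$, define

$$h_i(x)=\sum_{\substack{1\le k\le p\\ k\equiv i\ (\mathrm{mod}\ 2)}}(x_{(k)}-\theta x_{(k-1)})^2+(\|x\|-\rho)_+^2.$$

Let $\phi(\tau)=\tau^{q/2}$ on $[0,1]$, continued by its tangent line for $\tau>1$. Take $L_i=\phi\circ h_i$ and $R_i=L_i+1$.

Both $h_i$ vanish at the point $x^*$ with $x^*_{(k)}=(1-\theta)\rho\theta^k$, and $\|x^*\|\le\rho$. Thus $t^*=0$ and $f-f^*=L:=(L_1+L_2)/2$. A point $x$ is $\varepsilon$-Pareto exactly when $L(x)\le\varepsilon$.

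(a) Each $h_i$ is convex with a $6$-Lipschitz gradient, so $\|\nabla h_i\|^2\le12h_i$. The gradient of $L_i$ is continuous and vanishes where $h_i=0$. Elsewhere it is locally Lipschitz, and its derivative along any line is almost everywhere bounded by

$$6\phi'(h_i)+12h_i\phi''(h_i)\le3q(q-1)\min\{1,L_i\}^{1-2/q}.$$

On $\Omega(e)$ we have $L_i(s_i)\le2e$. Hence Assumption 2 holds with $\beta=6q^2$, and $\ell$ is a profile.

Let $h=(h_1+h_2)/2$. Then $L\ge\phi(h)$ by convexity. Since the coordinate shift has norm at most one,

$$h(x)\ge\tfrac12(1-\theta)^2\|x-x^*\|^2+(\|x\|-\rho)_+^2.\tag{A5}$$

If $L(x)\le e$, then $h(x)\le\tau:=6q^2e/\ell(e)$. So $d(x)^2\le2\tau/(1-\theta)^2=\kappa e/\ell(e)$. If also $e\ge e_0$, then $\rho^2\le\tau$, and $d(x)\le2\rho+\sqrt\tau\le3\sqrt\tau$. This gives the constant $54q^2$.

(b) Suppose that $x$ is supported on the first $k$ coordinates. Then $\nabla L_i(x)$ is supported on the first $k+1$, and its coordinate $k+1$ vanishes unless $k+1\equiv i\pmod 2$. So each new coordinate needs a gradient evaluation, and each one after the first needs a communication round.

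If only $k<p$ coordinates have been reached, every output satisfies $\|x-x^*\|\ge(1-\theta)\rho\theta^{k+1}$. By (A5), $L(x)\ge c\,\theta^{qk}$, where $c>0$ depends only on $q$, $\kappa$ and $e_0$.

Choose $p$ with $c\,\theta^{qp}\le\varepsilon$. An $\varepsilon$-Pareto output then requires $c\,\theta^{qk}\le\varepsilon$, whether $k<p$ or $k=p$. Since $\ln(1/\theta)\le2(1-\theta)\le7q/\sqrt\kappa$, the stated bound follows. ∎
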